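# Learning from the Lowest Battery: Maximin Multi-Armed Bandits with One Report per Slot

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximin Multi-Armed Bandits problem of Ghosh, Verma and Hanawal, a source charges $p$ nodes over one of $m$ channels and seeks the channel whose worst-served node harvests the most. Every node reports in every slot, and the regret over $n$ slots is $\tilde O(\sqrt n)$. We ask what can be learned if the source sees only the lowest battery level in the network. For fixed $m,p\ge2$, the minimax regret becomes $n^{r/(r+1)}$ up to logarithmic factors, where $r=\min(m,p)$. The lower bound uses independent nodes when $p>m$, and noise common to all nodes otherwise. In contrast, the same feedback suffices to bring the lowest battery within $\tilde O(\mathrm{poly}(m)\sqrt n)$ of the level reached by the best time-sharing of channels.

**Index Terms:** Multi-Armed Bandits, Energy Harvesting, Fairness, Limited Feedback, Ellipsoid Method

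## I. Introduction

A wirelessly charged sensor network works only as long as its weakest node does. Ghosh, Verma and Hanawal [1] therefore let the energy source look for the *maximin channel*, on which the smallest mean harvest is largest. Their algorithm needs a report from every node in every slot, and they suggest that the nodes send their battery states.

These reports consume the energy being delivered. Since only the weakest node matters, it is natural to let only that node report. This takes one transmission per slot: each node sets a timer that increases with its charge, and the first to expire speaks, as in [2]. Is the lowest battery level enough?

The difficulty is that batteries remember. After $t$ slots, the node that does worst on some channel may hold a surplus of order $t$. If it harvests only $\varepsilon$ less on that channel than the currently lowest node, it stays silent for about $t/\varepsilon$ further slots. Examining one channel can thus multiply the elapsed time by $1/\varepsilon$, while building up the surpluses that hide the weak nodes of the other channels. We show that this cost cannot be avoided.

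- In Section III we give algorithms with regret $\tilde O(n^{r/(r+1)})$, $r=\min(m,p)$, and lower bounds with the same exponent. For $p>m$ the lower bound holds with independent Gaussian harvests, even if the lowest node also sends its identity and its whole history.
- In Section IV we compare the lowest battery with that of the best time-sharing of channels. This benchmark is at least as high as that of any single channel. Nevertheless it can be approached at the optimal rate $\sqrt n$, up to logarithms, with polynomial dependence on $m$ and logarithmic dependence on $p$.

**Related Work:** With reports from all nodes, the regret is $O(\sqrt{mn\log(np)})$ by the argument of [1]. (The bound there is stated without $p$. Its proof bounds the probability of a union over nodes by a product, and a union bound repairs this at the price of $\log p$.) Maximin identification from samples of individual entries is studied in [3], [4]. The best time-sharing can be approached at rate $\sqrt n$ when the whole reward vector is observed [5], [6]. Our Theorem 4 obtains this rate from one number per slot. Charging with limited feedback appears in [7], [8], and [8] uses cutting planes to learn a channel matrix.

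In partial monitoring [9] and in approachability with partial monitoring [10], the signal depends on the current round only. Finite partial monitoring games have regret exponent $0$, $1/2$, $2/3$ or $1$ [9]. Our signal depends on the whole past, and this produces every exponent $r/(r+1)$.

The methods closest to Section IV are those for convex optimization from function values [11]–[13]. There the query point is chosen freely. Here it is the vector of all past channel uses, so it can only grow and no query can be repeated. Chen [14] studies a different monotonicity constraint, placed on the arm itself. We borrow the shallow-cut ellipsoid method [15], and our search for cuts uses a quadratic penalty in the manner of the Borwein–Preiss variational principle [16]. To our knowledge, lowest-battery feedback has not been studied for either objective.

## II. Problem Setting

There are $m\ge2$ channels, $p\ge2$ nodes and a known horizon $n\ge4$. In slot $t$ the source selects a channel $I_t$. The harvest vector $(X^{(t)}_1,\dots,X^{(t)}_p)$ is drawn afresh from a distribution that depends only on $I_t$. On channel $i$, its $j$-th coordinate is $1$-sub-Gaussian with unknown mean $\mu_{ij}\in[0,1]$. We allow the coordinates to be dependent. An instance is called *independent* if they are independent, as in [1].

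Let $B_j(t)=\sum_{s\le t}X_j^{(s)}$ be the battery level of node $j$. A known initial charge and consumption, common to all nodes, would only shift these levels. At the end of slot $t$ the source observes only
$$Y_t=\min_{j\in[p]}B_j(t).$$
Policies may be randomized. Let $T_i(t)$ be the number of uses of channel $i$ up to time $t$. Put $v_i=\min_j\mu_{ij}$, $v^*=\max_iv_i$ and $\Delta_i=v^*-v_i$. The regret is that of [1]:
$$\mathcal R_n=\sum_{i=1}^m\Delta_i\,\mathbb E[T_i(n)].$$

For the second objective, let $S$ be the probability simplex in $\mathbb R^m$, and put
$$f(x)=\min_j\sum_ix_i\mu_{ij},\qquad V=\max_{x\in S}f(x)\ge v^*.$$
Every policy has $\mathbb E[Y_n]\le nV$. We call $nV-Y_n$ the *shortfall*. Throughout, $\Lambda=\log(2pn^3)$, and ties are broken by the smallest index.

## III. Algorithms

We use *Ladder* when $m\le p$ and *Cover* when $p<m$. Set $Q=1$ in the first case and $Q=pm^2$ in the second. With $r=\min(m,p)$, let
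$$\rho=\Big(\frac{n}{Q^2\Lambda}\Big)^{1/(r+1)},\quad q=\lfloor\rho/2\rfloor,\quad \varepsilon=1/q,\quad L=\lceil2Q\Lambda q^2\rceil.$$
If $\rho<4$, any policy may be used. A *block* is $L$ consecutive slots on one channel. The *gain* over consecutive blocks is the increase of $Y$ over them, divided by $L$. All algorithms halt at time $n$.

Ladder examines the channels in turn, each for long enough to outweigh the past.

**Ladder**

1. For $i=1,\dots,m-1$, use channel $i$ for $q^{i-1}$ blocks. Let $\hat v_i$ be its gain per block.
2. Let $\hat\imath$ maximize $\hat v_i$, and put $u=\hat v_{\hat\imath}$.
3. Use channel $m$ until, for some $h$, its gain over its first $h$ blocks is less than $hu$. Then switch to $\hat\imath$ for good.

Cover arranges that every failed examination reveals a new node, although no node is ever named.

**Cover**

1. *Probe.* Make $pm$ sweeps, numbered $s=0,\dots,pm-1$. Sweep $s$ uses every channel for one block, beginning with channel $1+(s\bmod m)$.
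2. Let $U_i$ be the smallest one-block gain of channel $i$ in all probes so far. Choose $i$ maximizing $U_i$, put $u=U_i$, and let $k$ be the number of blocks elapsed.
3. *Run.* Use channel $i$. If, for some $h\le qk$, the gain over the first $h$ blocks of this run is less than $h(u-4\varepsilon)-Q$, return at once to Step 1. Otherwise keep channel $i$ for good.

### A. Regret Analysis

**Theorem 1.** *On every instance, the policy above satisfies*
$$\mathcal R_n\le44\,(Q^2\Lambda)^{1/(r+1)}\,n^{r/(r+1)}+1.$$

The next bound matches this exponent whenever there are more nodes than channels.

**Theorem 2.** *Let $r'=\min(m,p-1)\ge2$. For every policy there is an independent instance with unit-variance Gaussian harvests on which*
$$\mathcal R_n\ge\frac{n^{r'/(r'+1)}}{3200\,r'^{\,3}}.$$
*This remains true if, in each slot, the lowest node also reports its identity and all of its past harvests.*

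The remaining case needs a different construction.

**Theorem 3.** *Let $2\le p\le m$. There is $c_m>0$, depending only on $m$, such that every policy has*
$$\mathcal R_n\ge c_m\,\frac{n^{p/(p+1)}}{\log^2n}$$
*on some instance of the form $X_j^{(t)}=\mu_{I_tj}+Z_t$, where the $Z_t$ are i.i.d. standard Gaussian.*

**Corollary.** *For fixed $m,p\ge2$, the minimax regret is $n^{r/(r+1)}$ up to powers of $\log n$, where $r=\min(m,p)$. If $p>m$, the same holds over independent instances.*

## IV. Time-Sharing

Regret charges each slot according to the worst node of the selected channel, even when that node has energy to spare. Shortfall does not, and it turns out to be much easier to control.

To *play* $x\in S$ in slot $t$ means to set $A(t)=A(t-1)+x$, where $A(0)=0$, and to select a channel maximizing $A_i(t)-T_i(t-1)$. We use the constants
$$\ell=\log n,\quad E=m+\sqrt{2n\Lambda},\quad \beta=\frac1{2m},\quad \gamma=16m^2\ell,\quad \eta=\frac1{800m^{5/2}\ell^2},$$
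$$\kappa=\gamma\eta^2=\frac{1}{40000m^3\ell^3},\quad N=\lceil16m^2\log(mn)\rceil,\quad W=\Big\lceil\frac{6Nm\ell E}{\kappa^2}\Big\rceil.$$

The subroutine Track$(v)$ tries to raise the lowest battery at a target rate $v\le1$. It keeps an ellipsoid
$$\{x(z)=x_0+Mz:\ z\in\mathbb R^{m-1},\ \|z\|\le1\}$$
in the affine hull of $S$, initially the unit ball around the barycenter. For $s<t$, put
$$\hat F_t=vt-Y_t,\qquad \lambda(s,t)=\frac{\hat F_t-\hat F_s-2E}{t-s}.$$
Thus $\lambda(s,t)$ is a conservative estimate of how fast the source is falling behind. When it falls behind, Track looks near the center for a direction in which it falls behind *faster*, subject to a quadratic penalty. Where this search stops, the gradient of the penalty reveals a subgradient of the loss, and hence a cut.

Let $e_0=0$, and let $e_1,\dots,e_{2m-2}$ list the coordinate vectors of $\mathbb R^{m-1}$ and their negatives.

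**Track$(v)$.** Perform Steps 1–4 a total of $N$ times, and then declare *failure*.

1. If some row $M_i$ of $M$ has $x_{0,i}<\beta\|M_i\|$, put $\alpha=-M_i/\|M_i\|$ and go to Step 4.
2. From the current time $s$, play $x_0$ until $\hat F_t-\hat F_s\ge3E$. Set $(z,\lambda)=(0,\lambda(s,t))$.
3. *Tour.* Let $s$ be the current time and $\tau=\lceil E/(\kappa\lambda)\rceil$. For $k=1,\dots,2m-2$, play $x\big(z+\eta(ke_k-(k-1)e_{k-1})\big)$ for $\tau$ slots. After each slot $t$, define $z'$ by $A(t)-A(s)=(t-s)x(z')$, and test whether
$$\lambda(s,t)\ge\lambda\exp\big(\gamma\|z'\|^2-\gamma\|z\|^2+\kappa\big).\tag{1}$$
If so, set $(z,\lambda)=(z',\lambda(s,t))$ and restart Step 3. If the tour ends without (1) holding, put $\alpha=z/\|z\|$, or any unit vector if $z=0$.
4. Replace the ellipsoid by $\{x(y):\|y\|^2+\beta(\alpha\cdot y+1)(\alpha\cdot y-\beta)\le1\}$.

If a requested vector lies outside $S$, the source plays arbitrarily from then on. The main algorithm searches for $V$ from above.

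**Share.** Set $\bar V=1$ and repeat the following *epoch*.

1. For $k=1,2,\dots$, run a fresh copy of Track$(\bar V-2^{-k})$ for $2^kW$ slots.
2. As soon as a call fails, subtract $2^{-k-1}$ from $\bar V$ and end the epoch.

### A. Shortfall Analysis

**Theorem 4.** *There is an absolute constant $C$ such that, on every instance, with probability at least $1-1/n$, Share satisfies*
$$Y_n\ge nV-C\,m^9(\log n)^{11}\sqrt{n\Lambda}.$$

The exponent of $n$ is optimal. If all nodes harvest identical amounts, the problem is an ordinary bandit, whose minimax regret is of order $\sqrt{mn}$ for $n\ge m$ [17, Ch. 15]. We have not optimized the other factors.

## V. Conclusion and Future Extensions

With reports from all nodes, both the maximin channel and the best time-sharing can be matched at rate $\sqrt n$. The lowest battery separates these tasks. The second keeps its rate, while the first has regret exponent $r/(r+1)$.

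One case is left open. For *independent* instances with $p\le m$, our results only place the exponent between $(p-1)/p$ and $p/(p+1)$. For $p=2$ the lower end is the classical bound. It would also be useful to reduce the factors in Theorem 4, and to study finite battery capacities, which limit the surplus that a node can hide.

## VI. Appendix

Let $\xi_j(t)=B_j(t)-\sum_iT_i(t)\mu_{ij}$. Symbols introduced within a proof are local to it.

**Lemma 1.** *The event*
$$\mathcal G=\big\{|\xi_j(t)-\xi_j(s)|\le\sqrt{2(t-s)\Lambda}\ \text{ for all } j \text{ and } 0\le s<t\le n\big\}$$
*has probability at least $1-1/n$.*

*Proof.* Each $\xi_j$ is a martingale with conditionally $1$-sub-Gaussian increments. Each of the at most $pn^2$ inequalities therefore fails with probability at most $2e^{-\Lambda}$. ∎

**Lemma 2.** *Run one policy in two environments $P$ and $P'$. Suppose that, given the past and $I_t$, the outcome of slot $t$ is Gaussian with identity covariance and mean $g_t$ or $g_t'$, respectively. If $\sum_t\|g_t-g'_t\|^2\le K$ on an event $\mathcal H$, then $P'(\mathcal H)\ge e^{-K}P(\mathcal H)^2$.*

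*Proof.* Let $\zeta_t$ be the noise under $P'$, and let $d_t=g_t-g_t'$. Then
$$\Big(\frac{dP}{dP'}\Big)^2=\exp\Big(\sum_t\|d_t\|^2\Big)\exp\Big(\sum_t\big(2d_t\cdot\zeta_t-2\|d_t\|^2\big)\Big).$$
The last factor has $P'$-mean one. Cauchy–Schwarz gives $P(\mathcal H)^2\le e^KP'(\mathcal H)$. ∎

### Proof of Theorem 1

The claimed bound equals $44n/\rho+1$, so we may assume $\rho\ge4$. Then $q\ge2$, $\rho/4\le q\le\rho/2$ and $L\le3Q\Lambda q^2$. The complement of $\mathcal G$ contributes at most $1$ to the regret, so we work on $\mathcal G$.

Put $b_j(k)=B_j(kL)/L$ and $y(k)=\min_jb_j(k)$. Over at most $Q$ consecutive blocks, noise changes each $b_j$ by at most $\varepsilon$. In particular $b_j(k)-y(k)\le k(1+2\varepsilon)\le2k$. If channel $i$ is used in blocks $k+1,\dots,k+h$, then
$$h(v_i-\varepsilon)\le y(k+h)-y(k)\le h(v_i+\varepsilon)+2k.\tag{2}$$
The left side holds because every node gains at least that much. For the right side, consider a node with $\mu_{ij}=v_i$.

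**Ladder.** Channel $i$ starts after $k_i\le2q^{i-2}$ blocks. By (2), $v_i-\varepsilon\le\hat v_i\le v_i+5\varepsilon$ for $i<m$. If the switch occurs, then also $v_m-\varepsilon<u$. Hence $v^*\le u+\varepsilon$ and $\Delta_{\hat\imath}\le6\varepsilon$.

If $\Delta_m>0$, then $u\ge v^*-\varepsilon$. So if channel $m$ has survived $h$ blocks, (2) gives $h\Delta_m\le2\varepsilon h+2k_m$. Adding the first $k_m$ blocks and the last block on channel $m$, the regret is at most
$$L(3k_m+1)+6\varepsilon n\le21\Lambda q^m+6n/q\le44n/\rho.$$

**Cover.** By (2), $U_i\ge v_i-\varepsilon$, so $u\ge v^*-\varepsilon$ in every run. Call node $j$ *covered* if $U_i\le\mu_{ij}+3\varepsilon$ for all $i$. A covered node stays covered.

*Claim 1: If a probe starts after $k$ blocks and is completed, then some node $j$ with $b_j(k)\le y(k)+Q$ is covered at its end.*

Consider the affine functions $\chi_j(s)=b_j(k)+s\sum_i\mu_{ij}$. The set of $s$ for which $j$ is the smallest minimizing index is an interval. So some $j$ is a minimizer at $m$ consecutive values $s\in\{0,\dots,pm-1\}$.

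For these $s$ we have $b_j(k+sm)\le y(k+sm)+2\varepsilon$. If sweep $s$ begins with channel $i$, its first block therefore has gain at most $\mu_{ij}+3\varepsilon$. Every channel begins one of these $m$ sweeps, so $j$ is covered. Finally, $b_j(k)\le\chi_j(s)=\min_{j'}\chi_{j'}(s)\le y(k)+Q$.

*Claim 2: Every completed probe covers a new node.*

For the first probe this is Claim 1. Any later probe follows a run on some channel $i$ that occupied blocks $k+1,\dots,k+h$ and was abandoned. The node $j$ given by Claim 1 for this probe satisfies
$$h(\mu_{ij}-\varepsilon)\le b_j(k+h)-b_j(k)\le y(k+h)+Q-y(k)<h(u-4\varepsilon).$$
Thus $u>\mu_{ij}+3\varepsilon$, and $j$ was not covered before.

If a $p$-th probe is completed, all nodes are covered. The next run then has $u\le v_i+3\varepsilon$. It is never abandoned, by (2), and it has $\Delta_i\le4\varepsilon$.

Consider any earlier run, started after $k\ge Q$ blocks. If it passes the test at $h$, then (2) gives $h\Delta_i\le6\varepsilon h+3k$. At $h=qk$ this yields $\Delta_i\le9\varepsilon$. So the run costs at most $L(3k+1)$, plus $9\varepsilon$ per slot.

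The starting points of the runs satisfy $k_1=Q$ and $k_{s+1}\le(q+1)k_s+Q\le2qk_s$. Including the probes, the regret is at most
$$L\Big(pQ+\sum_{s<p}(3k_s+1)\Big)+9\varepsilon n\le10LQ(2q)^{p-2}+\frac{9n}{q}\le8Q^2\Lambda\rho^p+\frac{36n}{\rho}=\frac{44n}\rho.\qquad∎$$

### Proof of Theorem 2

Let $q=\lfloor n^{1/(r'+1)}\rfloor+1$, $\varepsilon=1/(18r'q)$ and $t_0=\varepsilon^{-2}$. Say that channel $i$ *dominates* at time $t$ if
$$T_i(t)>q\,(t-T_i(t)).\tag{3}$$

For $\theta\in\{\varepsilon,2\varepsilon,3\varepsilon\}^{r'}$, define an instance as follows.

- Node $p$ has mean $1/2$ on channels $1,\dots,r'$, and mean $0$ on any others.
- For $i\le r'$, $\mu_{ii}=1/2-\theta_i$.
- All other means equal $1$.

Then $v_i=1/2-\theta_i$ for $i\le r'$, and $v_i=0$ otherwise. Let $P$ be the law when every $\theta_i$ equals $2\varepsilon$.

*Claim 1: At most $r'-1$ channels dominate at some time in $(t_0,n]$.*

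Order such channels by the first such time, and record the count $T_i$ of each at that time. The first count exceeds $t_0/2\ge q^2$. By (3), each later count exceeds $q$ times the previous one. With $r'$ channels, the last count would exceed $q^{r'+1}>n$.

We can therefore fix $i\le r'$ that, with $P$-probability at least $1/r'$, never dominates in $(t_0,n]$.

*Claim 2: The event $\mathcal H=\{B_i(t)-B_p(t)>\varepsilon t\text{ for all }t\in(t_0,n]\}$ has $P(\mathcal H)\ge1/(2r')$.*

The process $D_t=\xi_p(t)-\xi_i(t)$ is a random walk with $N(0,2)$ steps. Put $a=1/(6q)$. The maximal inequality for the martingale $\exp(aD_t/2-a^2t/4)$ gives
$$P(D_t\ge at\text{ for some }t\in(t_0,n])\le e^{-a^2t_0/4}=e^{-9r'^2/4}\le\frac1{2r'}.$$
If $i$ does not dominate at $t$, then $t-T_i(t)\ge t/(q+1)\ge2t/(3q)$. If also $D_t<at$, then
$$B_i(t)-B_p(t)\ge\frac{t-T_i(t)}2-2\varepsilon t-D_t>\frac t{6q}-2\varepsilon t\ge\varepsilon t.$$
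This proves the claim.

Choose $\mathcal C$ among $\{T_i(n)\ge n/2\}$ and $\{T_i(n)<n/2\}$ so that $P(\mathcal H\cap\mathcal C)\ge1/(4r')$. Change $\theta_i$ to $3\varepsilon$ in the first case and to $\varepsilon$ in the second, and call the resulting law $P''$. In this new instance, $\sum_l\Delta_lT_l(n)\ge\varepsilon n/2$ on $\mathcal C$.

Let $P'$ be the hybrid environment that uses the new $\theta_i$ up to time $t_0$ and the old one afterwards. Lemma 2, applied to the full harvest vectors with $K=\varepsilon^2t_0=1$, gives
$$P'(\mathcal H\cap\mathcal C)\ge\frac1{16er'^2}.$$

Couple $P'$ and $P''$ using the same noise and the same randomness of the policy. They agree up to time $t_0$. Afterwards, as long as the actions agree, $B_i(t)$ differs between them by at most $\varepsilon t$, and all other nodes have identical harvests. If $\mathcal H$ occurs under $P'$, node $i$ is then strictly above node $p$ in both. So the lowest node, its level and its history are the same in both. By induction, the actions agree up to time $n$.

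Hence $P''(\mathcal C)\ge1/(16er'^2)$. Since $q\le2n^{1/(r'+1)}$, the regret under $P''$ is at least
$$\frac{\varepsilon n}{32er'^2}\ge\frac{n^{r'/(r'+1)}}{3200\,r'^3}.\qquad∎$$

### Proof of Theorem 3

There are now too few nodes to hide one behind every channel. We therefore assign an instance to each action sequence, and compare all of these instances with a single reference environment.

Let $q=\lfloor n^{1/(p+1)}\rfloor+1$ and $\varepsilon=1/(4q)$. Define domination by (3).

*Step 1: Parameters of an action sequence.* Let $\tau$ be the first time $t$ at which one of the following holds, with $\tau=n$ if there is none:

- (A) some channel $i$ dominates and has $T_i(t)\ge q^2$;
- (B) $t-\max_iT_i(t)\ge q^2$.

Let $c$ be the most used channel at time $\tau$. Since $t-\max_iT_i(t)$ grows by at most one per slot,
$$\tau-T_c(\tau)\le q^2.\tag{4}$$
Let $a$ be the first channel to reach $q$ uses by time $\tau$, or $a=I_1$ if there is none.

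If (A) holds at $\tau$, the dominating channel is $c$. In that case put $d=c$, and let $u\ge1$ be the largest power of $2$ with $uq^2\le T_c(\tau)$. Otherwise put $d=a$ and $u=1$. Set $u_a=u$, and $u_i=1$ for $i\ne a$. Define
$$w=\tfrac13+\varepsilon\mathbf 1\{c=d\},\qquad w_i=w-\varepsilon\mathbf 1\{i=d\},\qquad \varphi_i^\theta(t)=\Big(\theta T_i(t)-\frac{t-T_i(t)}{2u_i}\Big)_+.$$
Note that $w_c=1/3$ and $|w_i-1/3|\le\varepsilon$ for all $i$.

If $\tau=n$, let $H=\emptyset$. Otherwise let $H$ be the set of channels $i\ne d$ such that $\varphi_i^{2\varepsilon}(t)>0$ for some $t\in[\tau,n]$, that is,
$$T_i(t)>\frac q{u_i}\,(t-T_i(t)).\tag{5}$$

We claim that $|H|\le p-2$. If $\tau<n$, then $t-T_i(t)\ge uq^2$ for every $i\ne d$ and $t\ge\tau$, in either case of the definition of $d$. Order the members of $H$ by the first $t\ge\tau$ at which (5) holds, and apply (5) successively as in the previous proof. The product of the $u_i$ is at most $u$. With $p-1$ members, the last count would therefore exceed $uq^2\cdot q^{p-1}/u=q^{p+1}>n$.

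*Step 2: The instance of an action sequence.* Let $i^\circ$ be the most used channel at time $n$. Put $\theta_i=\varepsilon$ for $i\in H$. If $i^\circ\in H\cup\{d\}$, let $H^+=H$. Otherwise let $H^+=H\cup\{i^\circ\}$ and $\theta_{i^\circ}=2\varepsilon$.

Give each $i\in H^+$ its own node, with mean $w-\theta_i$ on channel $i$ and mean $w_l+1/(2u_i)$ on each channel $l\ne i$. At least one node remains. Give all remaining nodes mean $w_l$ on each channel $l$. Since $\varepsilon\le1/8$, all means lie in $[0,1]$.

On this instance the given action sequence has $\sum_i\Delta_iT_i(n)\ge\varepsilon n/m$. Indeed, if $i^\circ\in H\cup\{d\}$, then $v_{i^\circ}=w-\varepsilon$. Since $|H|+1<m$, some channel lies outside this set, and it has value $w$. Otherwise $v_{i^\circ}=w-2\varepsilon$, whereas $v_d=w-\varepsilon$.

The observed increments on this instance are $Y_t-Y_{t-1}=g'_t+Z_t$, where
$$g_t'=w_{I_t}-\varphi(t)+\varphi(t-1),\qquad \varphi=\max_{i\in H^+}\varphi_i^{\theta_i},$$
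and an empty maximum is $0$.

*Step 3: The reference environment.* Let $P$ be the environment with increments $g_t+Z_t$, where
$$g_t=\begin{cases}1/3,&t\le\tau,\\ w_{I_t}-\psi(t)+\psi(t-1),&t>\tau,\end{cases}\qquad \psi=\max_{i\ne d}\varphi_i^\varepsilon.$$
This is well defined, because $g_t$ depends only on $I_1,\dots,I_t$. We show that every action sequence, paired with its own instance, satisfies
$$\sum_t(g_t-g'_t)^2\le3.\tag{6}$$

If $\tau<n$, the definition of $H$ gives $\varphi(t)=\psi(t)$ for all $t\ge\tau$. So only the times $t\le\tau$ contribute. By (4), $\sum_{t\le\tau}(w_{I_t}-1/3)^2\le q^2\varepsilon^2=1/16$. It remains to bound the increments of each $\varphi_i^{\theta_i}$, $i\in H^+$, on $[0,\tau]$.

- Let $i\ne a$, and suppose $\varphi_i^{\theta_i}(t)>0$. Then $i$ dominates at $t$. We have $T_i(t)<q^2$, since otherwise (A) would force $t=\tau$ and $i=d$. So the other channels have fewer than $q$ uses in total, and $i\ne a$ forces $T_i(t)<q$. Domination now gives $T_i(t)=t$. Thus only $i=I_1$ can contribute, and its function is positive only on an initial run of fewer than $q$ slots. Its total variation is at most $4\varepsilon q=1$, so its squared increments sum to at most $1$.
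- Let $i=a$. Then $a\ne d$, so (A) holds at $\tau$ and $a\neq c$. By (3), $T_a(\tau)<T_c(\tau)/q<2uq$, and by (4), $T_a(\tau)\le q^2$. Upward steps occur only when $a$ is used, and are at most $2\varepsilon$. They sum to at most $u$, and their squares sum to at most $1/4$. Downward steps have size at most $1/(2u)$ and total size at most $u$, so their squares sum to at most $1/2$.

The squared increments of the maximum $\varphi$ therefore sum to at most $7/4$. Since $(\sqrt{7/4}+1/4)^2<3$, (6) follows.

*Step 4: Conclusion.* The instance is determined by $(a,d,i^\circ,\mathbf 1\{c=d\},u,H)$. So at most $J=2^{m+1}m^3\log_2(2n)$ instances occur. For one of them, the event $\mathcal H$ that the action sequence is assigned to it has $P(\mathcal H)\ge1/J$. By (6) and Lemma 2, $\mathcal H$ has probability at least $e^{-3}J^{-2}$ under that instance. Its regret is thus at least $e^{-3}J^{-2}\varepsilon n/m$, and $\varepsilon n\ge n^{p/(p+1)}/8$. ∎

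### Proof of Theorem 4

We work on $\mathcal G$. There $Y_n\ge-\sqrt{2n\Lambda}$, so the claim is trivial for $m>\sqrt n$. Assume $m\le\sqrt n$.

The numbers $A_i(t)-T_i(t-1)$ sum to $1$, so the selected one is positive. By induction, $A_i(t)-T_i(t)>-1$ for all $i$. These differences sum to zero, so their positive and negative parts each sum to less than $m$. Hence
$$|Y_t-f(A(t))|\le E\quad\text{for all }t.\tag{7}$$

Fix a call of Track$(v)$ with $v\le1$. Let $h_j=(v-\mu_{ij})_{i\in[m]}$, and put
$$F(x)=v\sum_ix_i-f(x)=\max_jh_j\cdot x,\qquad F_t=F(A(t)).$$
Then $|\hat F_t-F_t|\le E$, and $F_t$ rises by at most $1$ per slot.

*Claim 1: All requested vectors lie in $S$, and $\|z\|\le1/(4m)$ throughout. Each cut takes at most $\ell/\kappa+1$ tours.*

We argue by induction on time. If Step 1 does not apply, then $x(y)\in S$ for all $\|y\|\le\beta$.

Suppose that $(z,\lambda)$ is set at time $t$ from a segment that began at time $s$. Let $h$ be any $h_j$ attaining the maximum at $A(t)$. Since $A(t)-A(s)=(t-s)x(z)$ and $h\cdot A(s)\le F_s$,
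$$1\ge h\cdot x(z)\ge\frac{F_t-F_s}{t-s}\ge\lambda.\tag{8}$$
The score $\log\lambda-\gamma\|z\|^2$ starts at no less than $\log(E/n)\ge-\ell$. By (1), it rises by at least $\kappa$ at each restart. Since $\lambda\le1$, there are at most $\ell/\kappa$ restarts, and $\|z\|^2\le\ell/\gamma=1/(16m^2)$. A vector requested in a tour is $x(y)$ with $\|y\|\le\|z\|+4m\eta\le\beta$, so it lies in $S$.

*Claim 2: During the call, $F_t$ never exceeds its initial value by more than $W$.*

Step 2 raises $F_t$ by at most $5E+1$. In a tour, after $b$ slots of leg $k$,
$$z'-z=\eta\,\frac{(k-1)(\tau-b)e_{k-1}+kb\,e_k}{(k-1)\tau+b}.$$
Thus $\|z'-z\|\le\eta$, and $z'=z+\eta e_k$ at the end of the leg. The exponent $\omega$ in (1) satisfies
$$|\omega|\le2\gamma\eta\|z\|+2\kappa\le9m\ell\eta\le\tfrac12.\tag{9}$$
Whenever (1) fails, we therefore have $\lambda(s,t)\le2\lambda$, and
$$F_t-F_s\le4E+2\lambda\cdot2m\tau\le4E+4m(E/\kappa+1).$$
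Including its last slot, a tour raises $F_t$ by at most $5mE/\kappa$. So one cut raises it by at most $(\ell/\kappa+2)\,5mE/\kappa\le6m\ell E/\kappa^2$. There are at most $N$ cuts.

*Claim 3: The ellipsoid always contains $S_v=\{x\in S:f(x)\ge v\}$.*

The initial ball contains $S$. Let $x(y)\in S_v$ with $\|y\|\le1$. By the form of Step 4, it suffices to show $\alpha\cdot y\le\beta$. For a cut from Step 1, this follows from $x_{0,i}+M_i\cdot y\ge0$.

Consider a completed tour that began at time $s$. Let $h$ attain the maximum at $A(s)$, and put $g=M^{\mathsf T}h$. At the end $t$ of leg $k$, test (1) fails with $\omega=2\gamma\eta\,e_k\cdot z+2\kappa$. Using $e^\omega\le1+\omega+\omega^2$ and (9),
$$\begin{aligned}h\cdot x(z+\eta e_k)&\le\frac{F_t-F_s}{k\tau}\le\lambda(s,t)+\frac{4E}\tau\le\lambda(e^\omega+4\kappa)\\&\le\lambda\big(1+2\gamma\eta\,e_k\cdot z+177m^2\ell^2\eta^2\big).\end{aligned}$$
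The pair $(z,\lambda)$ was set at time $s$, so $h\cdot x(z)\ge\lambda$ by (8). Subtracting and dividing by $\eta$ gives
$$(g-2\gamma\lambda z)\cdot e_k\le177m^2\ell^2\eta\lambda.$$
This holds for every signed coordinate vector. Hence
$$\|g-2\gamma\lambda z\|\le177m^{5/2}\ell^2\eta\lambda\le\lambda/4.$$
Since $F(x(y))\le0$ and $\|y-z\|\le2$,
$$0\ge h\cdot x(y)=h\cdot x(z)+g\cdot(y-z)\ge\lambda/2+2\gamma\lambda\,z\cdot(y-z).$$
It follows that $z\ne0$ and $\alpha\cdot y<\|z\|\le\beta$.

*Claim 4: If the call fails, then $V<v+1/n$.*

Completing the square in Step 4 shows that the squared ratio of the new volume to the old is at most
$$\frac{(1+5\beta^2/4)^{m-1}}{1+\beta}\le\exp\Big(\frac{5\beta}8-\beta+\frac{\beta^2}2\Big)\le e^{-1/(8m)}.$$
After $N$ cuts, the volume is at most $(mn)^{-m}$ times that of the unit ball.

Suppose $V\ge v+1/n$, and let $x^*\in S$ attain $V$. By concavity and nonnegativity of $f$ on $S$, the set $S_v$ contains $(1-1/n)x^*+S/n$. This contains an $(m-1)$-dimensional ball of radius $1/(mn)$, contradicting Claim 3.

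*The search for $V$.* Call $k\ge2$ of an epoch starts only if $2^{k-1}W\le n$. Since $W\ge4$ and $n\ge4$, every call has $2^{-k-1}\ge1/n$. So an epoch has at most $K=\log_2n$ calls. Also, by Claim 4, the gap $G=\bar V-V$ always stays nonnegative.

Define the *loss* of a time interval of length $D$ as $VD$ minus the increase of $f(A(t))$ over it. By Claim 2, call $k$, lasting $D\le2^kW$ slots, loses at most
$$(2^{-k}-G)D+W\le2W-GD.$$
An epoch of length $D$ therefore loses at most $2KW-GD$.

Suppose that an epoch has positive loss and ends by failure of call $k$. Then $G<4K2^{-k}$. For $k\ge2$ this follows from $D\ge2^{k-1}W$, and for $k=1$ it follows from $G\le1$. The update thus multiplies $G$ by at most $1-1/(8K)$. Before the update, $G\ge2^{-k-1}\ge1/n$. Since $G$ never increases, there are at most $8K\ell+1$ such epochs.

Adding the final epoch and using (7),
$$nV-Y_n\le(8K\ell+2)\,2KW+E.$$
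Finally, $W=O(m^9\ell^8E)$ and $E=O(\sqrt{n\Lambda})$. ∎

## References

[1] D. Ghosh, A. Verma, and M. K. Hanawal, "Learning and fairness in energy harvesting: A maximin multi-armed bandits approach," arXiv:2003.06213, 2020.

[2] A. Bletsas, A. Khisti, D. P. Reed, and A. Lippman, "A simple cooperative diversity method based on network path selection," *IEEE J. Sel. Areas Commun.*, 2006.

[3] A. Garivier, E. Kaufmann, and W. M. Koolen, "Maximin action identification: A new bandit framework for games," in *COLT*, 2016.

[4] Z. Wang and J. Scarlett, "Max-min grouped bandits," arXiv:2111.08862, 2021.

[5] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *ACM EC*, 2014.

[6] X. Shang, H. Shao, and J. Qian, "Stochastic bandits with vector losses: Minimizing $\ell^\infty$-norm of relative losses," arXiv:2010.08061, 2020.

[7] S. Bi and R. Zhang, "Distributed charging control in broadband wireless power transfer networks," arXiv:1608.04466, 2016.

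[8] J. Xu and R. Zhang, "Energy beamforming with one-bit feedback," *IEEE Trans. Signal Process.*, 2014.

[9] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: Classification, regret bounds, and algorithms," *Math. Oper. Res.*, 2014.

[10] J. Kwon and V. Perchet, "Online learning and Blackwell approachability with partial monitoring: Optimal convergence rates," in *AISTATS*, 2017.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM J. Optim.*, 2013.

[13] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff, "Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret," arXiv:2611.33531, 2026.

[14] N. Chen, "Multi-armed bandit requiring monotone arm sequences," arXiv:2106.03790, 2021.

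[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] J. M. Borwein and D. Preiss, "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions," *Trans. Amer. Math. Soc.*, 1987.

[17] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
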